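# The Stepsize Bound 1/(2L) in Popov's Algorithm Is Not Tight for Pseudo-monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hai, Trinh and Vuong proved that Popov's algorithm with stepsize $\lambda<\frac1{2L}$ converges weakly on every solvable variational inequality in a Hilbert space whose operator is pseudo-monotone, $L$-Lipschitz continuous and sequentially weakly continuous. They asked whether this bound is tight. We show that it is not: under the same assumptions, Popov's algorithm and its half-space modification converge weakly whenever $0<\lambda L\le\frac12+10^{-6}$. For strongly pseudo-monotone Lipschitz operators, convergence is R-linear in the same range. The margin is very small, but it is independent of the operator, the constraint set and the dimension. No such margin exists if pseudo-monotonicity is weakened to the Minty condition: for every $\lambda L>\frac12$ we construct a periodic orbit in $\mathbb R^3$.

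**Mathematics Subject Classification (2020).** 47J20, 49J40, 65K15.

**Key Words.** Variational inequality; Popov's algorithm; pseudo-monotonicity; stepsize; Minty condition; linear convergence.

## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:K\to H$ is Lipschitz continuous with constant $L>0$. The variational inequality $\mathrm{VI}(K,F)$ asks for a point $u^*\in K$ with

$$\langle F(u^*),x-u^*\rangle\ge0\quad\forall x\in K. \tag{1}$$

We write $\mathrm{Sol}(K,F)$ for the set of such points. If $F$ is pseudo-monotone, each of them satisfies the *Minty condition*

$$\langle F(x),x-u^*\rangle\ge0\quad\forall x\in K. \tag{2}$$

Popov's algorithm [10] solves (1) with one evaluation of $F$ per iteration, where the extragradient algorithm [6] needs two. In return it requires a shorter stepsize $\lambda$. Popov assumed $\lambda<\frac1{3L}$. Hsieh et al. [3] reached $\lambda<\frac1{2L}$ for averaged iterates on monotone problems. Hai, Trinh and Vuong [2, Theorem 3.1] proved weak convergence of the iterates themselves for $\lambda<\frac1{2L}$, when a solution exists and $F$ is pseudo-monotone on $H$ and sequentially weakly continuous on $K$. They asked whether $\frac1{2L}$ is tight, both for Popov's algorithm and for the modification of Malitsky and Semenov [7].

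There are reasons to expect tightness. The related forward-reflected-backward method [8] has the same bound, and Shehu [11] showed that it is sharp for that method on monotone inclusions. His example, however, has a rotation in place of the normal cone of $K$. A preprint of Nguyen, Trinh and Vuong [9], which we cite from memory and could not consult, obtains the sharp bound $\frac1{\sqrt3L}$ for $K=H$ and announces that $\frac1{2L}$ is tight under constraints. If this means failure under the assumptions of [2] with $\lambda L$ equal or arbitrarily close to $\frac12$, it is incompatible with Theorem 3.1 below. We use nothing from [9].

Our main result answers the question of [2] in the negative. Put

$$c_0:=\tfrac12+10^{-6}.$$

If a solution exists and $F$ is pseudo-monotone and sequentially weakly continuous on $K$, then both algorithms converge weakly for $0<\lambda L\le c_0$ (Theorem 3.1). Nothing is assumed about $F$ outside $K$. The linear convergence theorem of [2] for strongly pseudo-monotone operators extends to the same range (Theorem 4.1).

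The gain is too small to matter in computations, and we do not determine the optimal constant. Its significance is that $\frac12$ is a true barrier for the usual argument. The descent estimate of [2] uses pseudo-monotonicity only through (2). We show that under (2) alone both algorithms can cycle for every $\lambda L>\frac12$ (Theorem 3.2).

To pass the barrier, we prove that a Lipschitz pseudo-monotone operator is nearly monotone along a segment on which it is large and almost orthogonal to the segment. If the usual descent estimate is close to an equality for many steps, then $F$ becomes large relative to the step length, while iterates two steps apart violate monotonicity by a definite amount. These facts are incompatible, and quantifying this yields the extra descent.

Section 2 contains the near-monotonicity inequality. Section 3 proves weak convergence and gives the counterexample. It also records the sharp bound $\frac2{3L}$ for the case where the operator in Theorem 3.1 is a gradient. Section 4 treats linear convergence, and Section 5 states what remains open.

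## 2 Preliminaries

An operator $F:K\to H$ is

- *pseudo-monotone* on $K$ if, for $x,y\in K$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$;
- *$\gamma$-strongly pseudo-monotone* on $K$, with $\gamma>0$, if the same inequality implies $\langle F(y),y-x\rangle\ge\gamma\|y-x\|^2$;
- *sequentially weakly continuous* on $K$ if $x^k\rightharpoonup x$ in $K$ implies $F(x^k)\rightharpoonup F(x)$.

We use three standard facts (see [1, 2]).

- **Projections.** For a nonempty closed convex set $C$, a point $y\in C$ equals $P_C(u)$ if and only if $\langle u-y,x-y\rangle\le0$ for all $x\in C$. Moreover, $P_C$ is firmly nonexpansive: $\|P_Cu-P_Cv\|^2\le\langle u-v,P_Cu-P_Cv\rangle$.
- **Minty's lemma.** If $F$ is continuous and pseudo-monotone on $K$, then (1) and (2) are equivalent for $u^*\in K$.
- **Opial's lemma.** Let $S\subset H$ be nonempty. If $\|x^k-x\|$ converges for each $x\in S$, and all weak sequential cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.

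Let $V$ be the closed linear span of $K-K$, and let $\Pi$ be the orthogonal projection onto $V$.

It is known that the Jacobian of a differentiable pseudo-monotone map $G$ is positive semidefinite on $G(x)^\perp$ at interior points $x$; see [4]. The next lemma is an integrated, quantitative form of that idea. It needs neither differentiability nor interior points.

**Lemma 2.1** *Let $G:K\to H$ be pseudo-monotone and $c$-Lipschitz continuous. For $x,y\in K$, put $w=y-x$ and $\mu=\min_{z\in[x,y]}\|\Pi G(z)\|$. Then*

$$\mu\,\langle G(x)-G(y),w\rangle\le2c\|w\|\max\{|\langle G(x),w\rangle|,\ |\langle G(y),w\rangle|\}. \tag{3}$$

**Proof.** Suppose first that $x,y$ are interior points of $K$, so that $\Pi$ is the identity. The function $h(t)=\langle G(x+tw),w\rangle$ is Lipschitz on $[0,1]$. We may assume $\mu>0$ and $h(0)>h(1)$, since otherwise (3) is trivial.

Fix $t\in(0,1)$ and put $z=x+tw$. Write $w=a+b$, with $a$ orthogonal to $G(z)$ and $b$ parallel to it. Then $\|a\|\le\|w\|$ and $\|b\|\le|h(t)|/\mu$. For small $s>0$ we have $z+sa\in K$. Since $\langle G(z),sa\rangle=0$, pseudo-monotonicity gives $\langle G(z+sa),a\rangle\ge0$. Hence

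$$\begin{aligned}h(t+s)-h(t)&=\langle G(z+sw)-G(z),b\rangle+\langle G(z+sw)-G(z+sa),a\rangle+\langle G(z+sa),a\rangle\\&\ge-2cs\|w\|\|b\|.\end{aligned}$$

Thus $-\mu h'\le2c\|w\||h|$ almost everywhere. Let $t_0$ be the last point at which $h=h(0)$, and let $t_1$ be the first later point at which $h=h(1)$. On $[t_0,t_1]$ we have $h(1)\le h\le h(0)$. Integrating over this interval gives (3).

Both sides of (3) are continuous in $(x,y)$. So (3) holds for all $x,y\in K$ whenever $K$ has nonempty interior.

In general, take a finite set $S\subset K$ containing $x$ and $y$, and let $W=\operatorname{span}(S-x)$. The convex set $\{z\in W:x+z\in K\}$ has nonempty interior in $W$. On it, the map $z\mapsto P_WG(x+z)$ is pseudo-monotone and $c$-Lipschitz. Therefore (3) holds with $\mu$ replaced by $\mu_W=\min_{[x,y]}\|P_WG\|$.

The subspaces $W$ form a directed family whose union is dense in $V$, and $\Pi G([x,y])$ is a compact subset of $V$. So $\mu_W$ can be made arbitrarily close to $\mu$. ∎

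## 3 Convergence Analysis

We analyze the two algorithms together.

**Popov's Algorithm and its modification**

**Data:** $u^0,v^0\in K$ and $\lambda>0$.

**Step $k$** ($k=0,1,\dots$): compute

$$u^{k+1}=P_{C_k}(u^k-\lambda F(v^k)),\qquad v^{k+1}=P_K(u^{k+1}-\lambda F(v^k)).$$

In Popov's algorithm, $C_k=K$ for all $k$. In the modified algorithm [7], $C_0=K$ and

$$C_k=\{x\in H:\langle u^k-\lambda F(v^{k-1})-v^k,x-v^k\rangle\le0\}\quad(k\ge1).$$

In both cases $K\subset C_k$.

Fix a number $c\ge\lambda L$ and write $g_k=\lambda F(v^k)$. For $k\ge1$, put

$$s_k=v^k-v^{k-1},\qquad\sigma_k=\|s_k\|,\qquad p_k=v^k-u^k,\qquad q_k=u^{k+1}-v^k,$$

$$e_k=g_k-g_{k-1},\qquad r_k=e_k+q_k,\qquad m_k=-g_{k-1}-p_k.$$

The definitions of $v^k$ and $C_k$ give

$$\langle m_k,x-v^k\rangle\le0,\quad\text{that is,}\quad\langle g_k,x-v^k\rangle\ge\langle e_k-p_k,x-v^k\rangle\qquad\forall x\in C_k. \tag{4}$$

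In particular, $v^k=P_{C_k}(u^k-g_{k-1})$. Firm nonexpansiveness then yields $\|q_k\|^2\le-\langle e_k,q_k\rangle$, or $\langle r_k,q_k\rangle\le0$. Since $e_k=r_k-q_k$,

$$\|q_k\|^2+\|r_k\|^2\le\|e_k\|^2\le c^2\sigma_k^2. \tag{5}$$

Let $\ell_k=c^2\sigma_k^2-\|q_k\|^2-\|r_k\|^2\ge0$. For $k\ge2$, define

$$\tau_k=\tfrac12(p_k-q_{k-1}),\qquad\xi_k=\tau_k+r_{k-1},\qquad d_k=\left(\|\tau_k\|^2+\|r_{k-1}\|^2+\tfrac12\ell_{k-1}\right)^{1/2}.$$

Because $s_k=p_k+q_{k-1}$, we have

$$p_k=\tfrac12s_k+\tau_k,\qquad q_{k-1}=\tfrac12s_k-\tau_k,\qquad e_{k-1}=-\tfrac12s_k+\xi_k,\qquad\|\xi_k\|\le\sqrt2\,d_k. \tag{6}$$

We begin with the classical descent argument (compare [2, 3, 10]), keeping the remainder $d_k$.

**Proposition 3.1** *Let $u^*\in K$ satisfy (2), and put*

$$A_k=\|u^{k+1}-u^*\|^2+c^2\sigma_k^2+\|r_k\|^2\quad(k\ge1),\qquad\varepsilon=c^2-\tfrac14.$$

*Then*

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\|p_k\|^2+c^2\sigma_k^2-\|r_k\|^2\qquad(k\ge1), \tag{7}$$

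$$A_k\le A_{k-1}+2\varepsilon\sigma_k^2-2d_k^2\qquad(k\ge2). \tag{8}$$

**Proof.** Since $u^*\in C_k$, the characterization of the projection $u^{k+1}$ gives

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\|p_k+q_k\|^2-2\langle g_k,u^{k+1}-u^*\rangle.$$

By (2), and then by (4) with $x=u^{k+1}$,

$$\langle g_k,u^{k+1}-u^*\rangle\ge\langle g_k,q_k\rangle\ge\langle e_k-p_k,q_k\rangle.$$

Now (7) follows from (5) and the identity

$$-\|p_k+q_k\|^2-2\langle e_k-p_k,q_k\rangle=-\|p_k\|^2+\|e_k\|^2-\|r_k\|^2.$$

Inequality (7) says that $A_k\le\|u^k-u^*\|^2+2c^2\sigma_k^2-\|p_k\|^2$. By (6) and the parallelogram law,

$$-\|p_k\|^2=\|q_{k-1}\|^2-\tfrac12\sigma_k^2-2\|\tau_k\|^2=c^2\sigma_{k-1}^2+\|r_{k-1}\|^2-\tfrac12\sigma_k^2-2d_k^2.$$

This proves (8). ∎

For $c<\frac12$, inequality (8) already shows that $\sum\sigma_k^2<\infty$. For $c>\frac12$, we must show that on average $d_k$ is at least a fixed fraction of $\sigma_k$.

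*From here through Theorem 3.1, we assume $\lambda L\le c_0$ and take $c=c_0$.* Put

$$\Gamma_k=\|\Pi g_{k-1}\|\qquad(k\ge1).$$

The first lemma shows that when $d_k$ is small, the step length hardly changes and $\Gamma_k$ grows.

**Lemma 3.1** *For every $k\ge2$,*

$$\sigma_k\le2c\sigma_{k-1}+2d_k,\qquad\sigma_{k-1}^2\le\sigma_k^2+4\sigma_kd_k+8d_k^2\le(\sigma_k+3d_k)^2, \tag{9}$$

$$\Gamma_{k-1}^2\le\Gamma_k^2-\tfrac14\sigma_k^2+3(\Gamma_k+\sigma_k)d_k+2d_k^2. \tag{10}$$

**Proof.** The first inequality in (9) follows from $s_k=2q_{k-1}+2\tau_k$ and (5). The others follow from

$$\sigma_{k-1}^2\le4c^2\sigma_{k-1}^2=\|s_k-2\tau_k\|^2+4\|r_{k-1}\|^2+4\ell_{k-1}.$$

Taking $x=v^{k-1}$ in (4) and using (6), we obtain

$$\langle g_{k-1},s_k\rangle\le-\langle p_k,s_k\rangle\le-\tfrac12\sigma_k^2+\sigma_kd_k.$$

Since $s_k\in V$, the vector $y=\Pi g_{k-1}+\frac12s_k$ satisfies

$$\|y\|^2\le\Gamma_k^2-\tfrac14\sigma_k^2+\sigma_kd_k,\qquad\|y\|\le\Gamma_k+\tfrac12\sigma_k.$$

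By (6), $\Pi g_{k-2}=y-\Pi\xi_k$. Hence $\Gamma_{k-1}^2\le\|y\|^2+2\sqrt2\|y\|d_k+2d_k^2$, which gives (10). ∎

The second lemma limits this growth. It is the only step in the stepsize estimate that needs more than (2).

**Lemma 3.2** *Let $F$ be pseudo-monotone on $K$. For $k\ge4$, put*

$$D_k=\left(d_{k-2}^2+d_{k-1}^2+d_k^2+d_{k+1}^2\right)^{1/2}.$$

*If $\sigma_k>50D_k$, then $\Gamma_k<17\sigma_k$.*

**Proof.** Write $\sigma=\sigma_k$ and $D=D_k$, and relabel the indices $k-2,\dots,k+1$ as $0,\dots,3$. By (9),

$$\sigma_1\le\sigma+3D,\qquad\sigma_0\le\sigma+3(d_1+d_2)\le\sigma+3\sqrt2D,\qquad\sigma_3\le2c\sigma+2D.$$

So $\sigma_j\le1.1\sigma$ for $0\le j\le3$. Put $w=v^2-v^0=s_1+s_2$, so that $\|w\|\le2.1\sigma$.

*Step 1: the pair $v^0,v^2$ violates monotonicity.* By (6),

$$\Delta:=\langle g_0-g_2,w\rangle=\tfrac12\langle s_2+s_3,s_1+s_2\rangle-\langle\xi_2+\xi_3,s_1+s_2\rangle.$$

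From (4) we have $\langle m_2,s_2\rangle\ge0$, $\langle m_3,s_3\rangle\ge0$ and $\langle m_1,s_2+s_3\rangle\le0$. Together these give the cyclic monotonicity inequality

$$\Theta:=\langle m_2-m_1,s_2\rangle+\langle m_3-m_1,s_3\rangle\ge0.$$

By (6), $m_j-m_{j-1}=\frac12s_{j-1}+\tau_{j-1}-\tau_j-\xi_j$ for $j=2,3$. Therefore

$$\Theta=\tfrac12\langle s_1,s_2\rangle+\tfrac12\langle s_1+s_2,s_3\rangle+\langle\tau_1-\tau_2-\xi_2,s_2\rangle+\langle\tau_1-\tau_3-\xi_2-\xi_3,s_3\rangle.$$

The mixed products of the $s_j$ cancel in the difference:

$$\Delta-\Theta=\tfrac12\sigma^2-\langle\xi_2,s_1-s_3\rangle-\langle\xi_3,s_1+s_2-s_3\rangle-\langle\tau_1,s_2+s_3\rangle+\langle\tau_2,s_2\rangle+\langle\tau_3,s_3\rangle.$$

Using $\Theta\ge0$, $\xi_j=\tau_j+r_{j-1}$ and the Cauchy–Schwarz inequality, we get

$$\begin{aligned}\Delta&\ge\tfrac12\sigma^2-1.1\sigma\left(2\|\tau_1\|+3\|\tau_2\|+2\|r_1\|+4\|\tau_3\|+3\|r_2\|\right)\\&\ge\tfrac12\sigma^2-1.1\sqrt{42}\,\sigma D\ \ge\ 0.35\sigma^2.\end{aligned} \tag{11}$$

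*Step 2: application of Lemma 2.1.* For $j=0,2$, relations (5) and (6) give

$$\|e_j-p_j\|\le(c+\tfrac12)\sigma_j+d_j\le1.13\sigma.$$

Apply (4) at index $0$ with $x=v^2$, and at index $2$ with $x=v^0$. This yields

$$\langle g_0,w\rangle\ge-2.38\sigma^2,\qquad\langle g_2,w\rangle\le2.38\sigma^2.$$

The first inner product exceeds the second by $\Delta>0$. So both have absolute value at most $2.38\sigma^2+\Delta$, which is at most $7.8\Delta$ by (11).

Apply Lemma 2.1 to $G=\lambda F$ on $[v^0,v^2]$ and divide by $\Delta$:

$$\min_{z\in[v^0,v^2]}\|\Pi G(z)\|\le2c\cdot2.1\sigma\cdot7.8<16.4\sigma.$$

Every point of this segment lies within $1.1\sigma$ of $v^1$. Hence

$$\Gamma_2=\|\Pi G(v^1)\|<16.4\sigma+1.1c\sigma<17\sigma.\qquad∎$$

We combine the two lemmas by truncating $\Gamma_k$ at the level $17\sigma_k$.

**Proposition 3.2** *Let $F$ be pseudo-monotone and $L$-Lipschitz continuous on $K$, let $u^*\in\mathrm{Sol}(K,F)$, and let $0<\lambda L\le c_0$. Then, with $M=2.5\cdot10^6$,*

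$$\sum_{k>j}\sigma_k^2\le MA_j\qquad\forall j\ge1. \tag{12}$$

**Proof.** Put $\Psi_k=\min\{\Gamma_k^2,\,289\sigma_k^2\}$. We claim that

$$\sigma_k^2\le5(\Psi_k-\Psi_{k-1})+10^5\left(D_k^2+4d_k^2\right)\qquad(k\ge4). \tag{13}$$

Suppose first that $\Gamma_k<17\sigma_k$. Then $\Psi_k=\Gamma_k^2$ and $\Psi_{k-1}\le\Gamma_{k-1}^2$. By (10),

$$\tfrac14\sigma_k^2\le\Psi_k-\Psi_{k-1}+54\sigma_kd_k+2d_k^2\le\Psi_k-\Psi_{k-1}+\tfrac1{20}\sigma_k^2+14582\,d_k^2,$$

which implies (13).

Suppose next that $\Gamma_k\ge17\sigma_k$. Then $\Psi_k=289\sigma_k^2$ and $\Psi_{k-1}\le289\sigma_{k-1}^2$. Lemma 3.2 gives $\sigma_k\le50D_k$. By (9) and the inequality $200D_kd_k\le50D_k^2+200d_k^2$,

$$\sigma_k^2+5(\Psi_{k-1}-\Psi_k)\le2500D_k^2+1445\left(200D_kd_k+8d_k^2\right)\le74750D_k^2+300560\,d_k^2.$$

So (13) holds in this case too.

Fix $n\ge j+3$, and put

$$S=\sum_{k=j+1}^{n+1}\sigma_k^2,\qquad X=A_j+2\varepsilon S.$$

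Summing (8), and recalling that $A_k\ge c^2\sigma_k^2\ge\frac14\sigma_k^2$, we find

$$\sum_{k=j+1}^{n+1}d_k^2\le\tfrac12X,\qquad\sigma_k^2\le4A_k\le4X\quad(j+1\le k\le n+1).$$

Now sum (13) over $j+3\le k\le n$. Each $d_i^2$ occurs in at most four of the $D_k^2$, so

$$\sum_{k=j+3}^n\sigma_k^2\le1445\,\sigma_n^2+8\cdot10^5\sum_{k=j+1}^{n+1}d_k^2.$$

Adding the three missing terms $\sigma_{j+1}^2$, $\sigma_{j+2}^2$ and $\sigma_{n+1}^2$ gives

$$S\le(4\cdot1448+4\cdot10^5)X\le4.1\cdot10^5(A_j+2\varepsilon S).$$

Since $\varepsilon=10^{-6}+10^{-12}$, the coefficient of $S$ on the right is less than $0.83$. Thus $S\le MA_j$. Letting $n\to\infty$ proves (12). ∎

Our main theorem follows.

**Theorem 3.1** *Let $F$ be pseudo-monotone, $L$-Lipschitz continuous and sequentially weakly continuous on $K$, and let $\mathrm{Sol}(K,F)\ne\emptyset$. If*

$$0<\lambda\le\Big(\frac12+10^{-6}\Big)\frac1L,$$

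*then the sequences $\{u^k\}$ and $\{v^k\}$ of Popov's algorithm converge weakly to the same solution of $\mathrm{VI}(K,F)$. This also holds for the modified algorithm.*

**Proof.** By Proposition 3.2, $\sum\sigma_k^2<\infty$. Then (7) shows that $\|u^k-u^*\|$ converges for every solution $u^*$. By (5), the vectors $e_k$, $q_k$ and $p_k=s_k-q_{k-1}$ tend to zero. So $\{v^k\}$ is bounded, and (4) gives

$$\liminf_{k\to\infty}\langle g_k,x-v^k\rangle\ge0\qquad\forall x\in K. \tag{14}$$

Let $u^{k_i}\rightharpoonup\bar u$. Then $v^{k_i}\rightharpoonup\bar u$, and hence $\bar u\in K$. Suppose that $\bar u$ is not a solution. By Minty's lemma, there is $y\in K$ with $\langle F(y),\bar u-y\rangle>0$.

Fix $x\in K$. For some small $t\in(0,1)$, the point $y'=y+t(x-y)$ also satisfies $\langle F(y'),\bar u-y'\rangle>0$. Let $z\in\{y,y'\}$. For large $i$ we have $\langle F(z),v^{k_i}-z\rangle>0$, so pseudo-monotonicity gives $\langle g_{k_i},z-v^{k_i}\rangle\le0$. With (14), this shows that

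$$\langle g_{k_i},z-v^{k_i}\rangle\to0\qquad\text{for }z=y\text{ and for }z=y'.$$

Subtracting, we get $\langle g_{k_i},x-y\rangle\to0$. By weak continuity, $\langle F(\bar u),x-y\rangle=0$.

This holds for all $x\in K$, including $x=\bar u$. Hence $\langle F(\bar u),x-\bar u\rangle=0$ on $K$, so $\bar u$ is a solution, a contradiction. Opial's lemma and $p_k\to0$ complete the proof. ∎

**Remark 3.1** If $F$ is monotone, weak continuity is unnecessary, as in [2]. Indeed, $\lambda\langle F(x),x-v^k\rangle\ge\langle g_k,x-v^k\rangle$, so (14) and Minty's lemma apply directly.

**Remark 3.2** Theorem 3.1, and Theorem 4.1 below, also hold for the projected forward-reflected-backward method [8],

$$v^{k+1}=P_K(v^k-2g_k+g_{k-1}),\qquad v^{-1},v^0\in K.$$

To see this, set $u^{k+1}=v^k-e_k$ for $k\ge0$. Then $v^{k+1}=P_K(u^{k+1}-g_k)$ and $r_k=0$. So (4) holds for $x\in K$, and (5) holds. Moreover,

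$$\|u^{k+1}-u^*\|^2-\|u^k-u^*\|^2=\|e_k\|^2-\|p_k\|^2-2\langle e_k-p_k,v^k-u^*\rangle.$$

The last inner product is nonnegative by (4) and (2), which gives (7). The proofs use no other property of the algorithm. Thus the sharpness result of [11] for monotone inclusions does not carry over to variational inequalities.

We next show that pseudo-monotonicity cannot be replaced by (2) in Theorem 3.1.

**Theorem 3.2** *Let $L>0$ and $\lambda>\frac1{2L}$. There are a polytope $K\subset\mathbb R^3$ and an affine $L$-Lipschitz operator $F$ such that $\mathrm{VI}(K,F)$ has a unique solution, this solution satisfies (2), and both algorithms have a nonconstant periodic orbit.*

**Proof.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For an integer $N\ge7$, put

$$\theta=\frac{2\pi}N,\qquad z=e^{i\theta},\qquad\kappa=\frac2{5-\cos\theta}\in\Big(\frac13,\frac12\Big),\qquad\alpha=\kappa(2\cos\theta-1)>0.$$

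Define

$$\lambda F(x,t)=\big(\kappa(1-2z)x,\ \alpha\big),\qquad v^k=(z^k,1),\qquad u^k=\kappa\big(z^k+z^{k-1},\ 1+\cos\theta\big).$$

Let $K$ be the convex hull of $0$ and the finitely many points $u^k,v^k$. The Lipschitz constant $\kappa|1-2z|$ of $\lambda F$ tends to $\frac12$ as $N\to\infty$. Fix $N$ for which it is at most $\lambda L$.

*The orbit.* Put $\nu_k=(z^k,-1)$. For all $j$,

$$\langle\nu_k,v^j\rangle=\cos((j-k)\theta)-1\le0,$$

$$\langle\nu_k,u^j\rangle=\kappa\big[\cos((j-k)\theta)+\cos((j-k-1)\theta)-1-\cos\theta\big]\le0.$$

Equality holds at $v^k$ and at $u^{k+1}$. So $\nu_k$ is an outer normal to $K$ at both points. Using $\kappa(5-\cos\theta)=2$, we compute

$$u^k-\lambda F(v^k)-u^{k+1}=\alpha\nu_k,\qquad u^k-\lambda F(v^{k-1})-v^k=(3\kappa-1)\nu_k.$$

Both coefficients are positive, so $(u^k,v^k)$ is an orbit of Popov's algorithm of period $N$. It is also an orbit of the modified algorithm, for which $C_k=\{y:\langle\nu_k,y\rangle\le0\}$ when $k\ge1$.

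*The solution set.* Since $t\ge0$ on $K$, the origin is a solution. For $y=(x,t)$,

$$\langle\lambda F(y),y\rangle=\alpha(t-|x|^2).$$

This concave function vanishes at $0$ and at each $v^k$. It is positive at each $u^k$, where $|x|^2=2\kappa t<t$. Hence it is nonnegative on $K$, which is (2) for $u^*=0$. By strict concavity in $x$, its only zeros in $K$ are $0$ and the $v^k$.

Any solution $y$ has $\langle F(y),y\rangle\le0$, so it is one of these zeros. No $v^k$ is a solution, because

$$\langle\lambda F(v^k),v^{k+1}-v^k\rangle=3\kappa(\cos\theta-1)<0.$$

Thus $\mathrm{Sol}(K,F)=\{0\}$. ∎

For pseudo-convex minimization, the subclass singled out in [2, Remark 2.2], function values give a much larger range by a short argument. The same constant occurs in [8] for an inertial method with cocoercive operators.

**Proposition 3.3** *Let $F$ satisfy the assumptions of Theorem 3.1, and suppose that $F=\nabla f$ for a function $f$ differentiable on an open set containing $K$. Then the conclusion of Theorem 3.1 holds for $0<\lambda<\frac2{3L}$. For every $\lambda\ge\frac2{3L}$ it can fail.*

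**Proof.** Take $c=\lambda L$. Integrating (2) along segments shows that $f\ge f(u^*)$ on $K$. For $k\ge2$, Lipschitz continuity of $\nabla f$, (4) and (5) give

$$\begin{aligned}\lambda\big(f(v^k)-f(v^{k-1})\big)&\le\langle g_{k-1},s_k\rangle+\tfrac c2\sigma_k^2\le-\langle s_k-q_{k-1},s_k\rangle+\tfrac c2\sigma_k^2\\&\le-(1-c)\sigma_k^2+\tfrac c2\sigma_{k-1}^2.\end{aligned}$$

If $c<\frac23$, summation yields $\sum\sigma_k^2<\infty$. The proof of Theorem 3.1 used the stepsize bound only to obtain this, so it applies again.

Now let $c\ge\frac23$, $K=\mathbb R$ and $F(x)=Lx$. Then $v^{k+1}=(1-2c)v^k+cv^{k-1}$ for $k\ge1$. The characteristic polynomial takes the value $2-3c\le0$ at $-1$, so it has a root $\zeta\le-1$. Starting from $v^0=1$ and $u^0=\zeta+2c$ gives $v^k=\zeta^k$, which does not converge. ∎

## 4 Linear Convergence Analysis

Let $F$ now be $\gamma$-strongly pseudo-monotone and $L$-Lipschitz continuous on $K$. Under these assumptions $\mathrm{VI}(K,F)$ has exactly one solution $u^*$; see [5]. Weak continuity is not needed in this section. We again assume $\lambda L\le c_0$ and take $c=c_0$. As in [2], we start from an error bound.

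**Proposition 4.1** *With $B=\big(1+\frac2{\lambda\gamma}\big)^2+1$, we have*

$$A_k\le B(\sigma_k^2+\sigma_{k-1}^2)\qquad\forall k\ge2. \tag{15}$$

**Proof.** Put $\rho=(\sigma_k^2+\sigma_{k-1}^2)^{1/2}$. By (5) and $p_k=s_k-q_{k-1}$,

$$\|e_k-p_k\|\le(1+c)\sigma_k+c\sigma_{k-1}\le2\rho.$$

Strong pseudo-monotonicity and (4) give

$$\lambda\gamma\|v^k-u^*\|^2\le\langle g_k,v^k-u^*\rangle\le2\rho\|v^k-u^*\|.$$

Hence $\|u^{k+1}-u^*\|\le\|q_k\|+\|v^k-u^*\|\le\big(1+\frac2{\lambda\gamma}\big)\rho$. By (5), the other two terms of $A_k$ add up to at most $2c^2\sigma_k^2\le\rho^2$. ∎

**Theorem 4.1** *Let $F$ be $\gamma$-strongly pseudo-monotone and $L$-Lipschitz continuous on $K$, and let $0<\lambda L\le\frac12+10^{-6}$. Then, for Popov's algorithm and for its modification, $\{u^k\}$ and $\{v^k\}$ converge R-linearly to the unique solution $u^*$.*

**Proof.** Put $T_j=\sum_{k>j}\sigma_k^2$ for $j\ge0$. These sums are finite by Proposition 3.2. For $k\ge2$, inequalities (12) and (15) give

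$$T_k\le MA_k\le MB(T_{k-2}-T_k).$$

So $T_k\le\vartheta T_{k-2}$, where $\vartheta=MB/(1+MB)<1$. Using (15) again,

$$\|u^{k+1}-u^*\|^2\le A_k\le BT_{k-2}\le BT_0\,\vartheta^{\lfloor k/2\rfloor-1}.$$

Finally, $\|v^k-u^*\|^2\le2\|u^{k+1}-u^*\|^2+2\|q_k\|^2\le2A_k$. ∎

## 5 Conclusion

For solvable variational inequalities with a pseudo-monotone, Lipschitz and sequentially weakly continuous operator, the bound $\frac1{2L}$ is tight neither for Popov's algorithm nor for its half-space modification. This settles the question raised in [2]. By Theorem 3.2, no argument that uses only Lipschitz continuity and the Minty condition can reach this conclusion.

The optimal constant remains unknown. For the rotation $F(x)=-iLx$ on $K=\mathbb C$ and $\lambda L=1/\sqrt3$, the algorithm has the well-known periodic orbit $v^k=e^{ik\pi/3}$ (compare [11]). The optimal constant therefore lies between $\frac12+10^{-6}$ and $\frac1{\sqrt3}$. We have not optimized the lower bound.

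## References

1. Bauschke H.H., Combettes P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)

2. Hai L.T.T., Trinh T.Q., Vuong P.T.: A refined convergence analysis of Popov's algorithm for pseudo-monotone variational inequalities. Manuscript dated August 23, 2023

3. Hsieh Y.G., Iutzeler F., Malick J., Mertikopoulos P.: On the convergence of single-call stochastic extra-gradient methods. Advances in Neural Information Processing Systems **32** (2019)

4. Karamardian S., Schaible S., Crouzeix J.-P.: Characterizations of generalized monotone maps. J. Optim. Theory Appl. **76**, 399–413 (1993)

5. Kim D.S., Vuong P.T., Khanh P.D.: Qualitative properties of strongly pseudomonotone variational inequalities. Optim. Lett. **10**, 1669–1679 (2016)

6. Korpelevich G.M.: The extragradient method for finding saddle points and other problems. Ekonomika i Mat. Metody **12**, 747–756 (1976)

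7. Malitsky Yu.V., Semenov V.V.: An extragradient algorithm for monotone variational inequalities. Cybernetics and Systems Analysis **50**, 271–277 (2014)

8. Malitsky Y., Tam M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451–1472 (2020)

9. Nguyen N.H., Trinh T.Q., Vuong P.T.: The Popov's algorithm with optimal bounded stepsize for generalized monotone variational inequalities. Preprint (2026); cited from memory

10. Popov L.D.: A modification of the Arrow–Hurwicz method for search of saddle points. Mathematical Notes **28**, 845–848 (1980)

11. Shehu Y.: The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373 (2026)
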